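\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Sigmab}{\boldsymbol{\Sigma}}
\newcommand{\Omegab}{\boldsymbol{\Omega}}
\newcommand{\Lambdab}{\boldsymbol{\Lambda}}
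\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{Spectrum-agnostic Forecasts of Canonical Angles and Budget Allocation\\ in Randomized Subspace Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prior theory of the randomized SVD expresses the canonical angles between the true and the computed singular subspaces in terms of the singular values of the input, which the user does not know. We remove this requirement. A run with sample size $l$ and $p$ passes over the matrix costs $lp$ matrix-vector products. We show that its $k$ canonical angles can be forecast with $O(l+(k+\log l)p)$ products, up to a factor $1\pm\eps$ in the angles and in $l$, once $l/k$ exceeds a constant. The bound holds for every matrix and involves no dimension, gap or condition number. We also prove that every adaptive algorithm needs $\Omega(l+kp)$ products for this task. The forecasts resolve the balance between oversampling and power iterations for an unknown matrix. Given a budget $N$, an algorithm that knows nothing about the spectrum attains, within a constant factor, the largest angle of the best split of that budget with sample size at most $L$. It uses $(1+\eps)(N+2L)$ products on every matrix, and only $(1+\eps)N$ unless the singular values fall by a factor $\sqrt N$ between indices of order $N$.
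\end{abstract}

\section{Introduction}

The randomized SVD \cite{hmt} approximates the leading rank-$k$ singular subspaces of a matrix $\Ab$ by multiplying $l\ge k$ Gaussian vectors alternately by $\Ab$ and $\Ab^\top$. With $q$ power iterations, the left subspace is available after $p=2q+1$ passes and the right one after $p=2q+2$. The cost is $lp$ matrix-vector products, so a fixed budget can buy a wide and shallow run or a narrow and deep one.

Dong, Martinsson and Nakatsukasa \cite{dmn} asked how to make this choice when accuracy is measured by canonical angles. They observed that the law of the angles does not depend on the singular vectors, gave bounds and estimates in terms of the singular values, and showed that different spectra call for opposite choices. This leaves a circularity. The bounds require the spectrum, including its tail, and the spectrum is part of what the SVD is meant to compute. The remedy in \cite{dmn} is to run the algorithm and pad its $l$ approximate singular values with copies of the last one. That heuristic works well in their experiments, but it has no guarantee and is available only after the budget has been spent.

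In this work we ask how many products it takes to know the angles of a run \emph{without performing it}, and how much is lost by having to split a budget \emph{without knowing the spectrum}.

\subsection{Our Contributions}

\paragraph{Forecasts at additive cost}
Theorem~\ref{thm:forecast} forecasts all $k$ angles, from above and from below, with $O(l+(k+\log l)p)$ products. The main tool is a single-vector Lanczos run that brackets an effective dimension of $(\Ab^\top\Ab)^p$ and stops when the bracket is narrow. It stops early when it can. For $\sigma_j\asymp j^{-\alpha}$ and fixed $k,p$, the forecast costs $O(l^{\alpha/(1+\alpha)}\log l)$ products, far fewer than a single pass.

\paragraph{Budget allocation for an unknown matrix}
Theorem~\ref{thm:tune} competes with the best split of a budget $N$, chosen in hindsight. Trying every split with shared columns, for sample sizes from $l_0$ to $L$, would cost $\Theta(N(1+\log(L/l_0)))$ products. Our algorithm costs $(1+\eps)(N+2L)$, which is at most $(2+2\eps)N$ for the right subspace and $(3+3\eps)N$ for the left. It costs $(1+\eps)N$ if $L\ll N$, or if the spectrum decays polynomially and $N$ is large. In these cases, knowing the spectrum is asymptotically worthless.

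\paragraph{A lower bound for all algorithms}
Theorem~\ref{thm:lower} shows that even a crude forecast of the largest angle needs $\Omega(l+kp)$ adaptive products. The worst-case complexity of forecasting is therefore $\Theta(l+kp)$ whenever $k\ge\log l$ or $p\le l/\log l$.

\subsection{Related Work}

Prior bounds on the angles appear in \cite{saibaba,dmn}, and Wang and Townsend \cite{wt} give the exact distribution of the largest one. These results take the singular values as input. Bootstrap and jackknife estimates \cite{lem,et} assess a sketch after it has been computed. The role of the effective dimension in the expected residual of a Gaussian sketch was identified in \cite{dllm}. Lemma~\ref{lem:law} is a high-probability statement of the same kind, obtained by a standard use of Gordon's inequality, and we treat it as a tool.

Lanczos bounds on quadratic forms are classical \cite{gm}. Numerical ranks have been estimated by Lanczos quadrature \cite{uss} and by sketching \cite{mn}. The closest work is that of Bhattacharjee et al.\ \cite{bjmmr}, who showed that Lanczos quadrature implicitly deflates $l$ eigenvalues. They use $O(l\log(1/g_{\min})+\eps^{-1}\log(n\kappa))$ steps, where $g_{\min}$ is the smallest relative gap and $\kappa=\sigma_1/\sigma_{l+1}$, and they control a Wasserstein distance. We need relative accuracy for a trace that may be far smaller than $n$. We avoid gaps by annihilating the large eigenvalues without approximating their eigenvectors. Our polynomial step function is in the spirit of the fast decreasing polynomials of Ivanov and Totik \cite{it}. The effect of the block size on Krylov methods is studied in \cite{mmm,cemmr,ks}, where the size is chosen by the user.

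For the lower bound we use the Wishart conditioning of \cite{bhsw} and the simulation idea of Chewi et al.\ \cite{chewi}. The $\Omega(l)$ term is a variant of known bounds for rank testing \cite{swyz}. Simchowitz et al.\ \cite{sear} use a determinant potential to bound the cost of \emph{finding} $k$ planted eigenvectors. A forecast is only a number, so we must show that \emph{counting} them is equally hard.

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:forecast} presents the forecasts, Section~\ref{sec:tune} the budget allocation, and Section~\ref{sec:lower} the lower bound. Two technical proofs are in the appendix.

\section{Problem Setup}\label{sec:setup}

\subsection{Notation}
Matrices are real and arithmetic is exact. A \emph{product} is a multiplication of one vector by $\Ab$ or $\Ab^\top$, and we count only products. After padding with zeros, $\Ab=\Ub\Sigmab\Vb^\top$ is $n\times n$ with $n$ as large as we like. We fix one SVD, assume $\sigma_k>0$, and write $\Bb=\Ab^\top\Ab$ and $\lambda_j=\sigma_j^2$. The letters $c,C$ denote positive absolute constants, and $C_\eps$ denotes a sufficiently large constant depending only on $\eps$. Their values may change between occurrences. The Chebyshev polynomial of degree $D$ is $\mathcal T_D$.

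\subsection{Randomized SVD and Canonical Angles}
For a standard Gaussian $\Omegab\in\R^{n\times l}$, let $\Xb_1=\Ab\Omegab$, $\Xb_2=\Ab^\top\Xb_1$, $\Xb_3=\Ab\Xb_2$, and so on. We call $\Xb_p$ a \emph{run} with parameters $(l,p)$. Let
\[
\theta_1(l,p)\le\dots\le\theta_k(l,p)
\]
be the canonical angles between the range of $\Xb_p$ and the span of the first $k$ columns of $\Ub$ ($p$ odd) or $\Vb$ ($p$ even). In the singular basis, $\Xb_p$ is $\Sigmab^p\Gb$ with $\Gb=\Vb^\top\Omegab$ standard Gaussian. Adding a column, or two more passes, never increases an angle.

The angles are governed by the effective dimension
\[
d_p(\gamma)=\sum_{j}\frac{\lambda_j^p}{\lambda_j^p+\gamma}\quad(\gamma>0),\qquad d_p(0)=\rank\Ab .
\]
This function is decreasing, and $d_p(t\gamma)\ge d_p(\gamma)/t$ for $t\ge1$.

\begin{lemma}\label{lem:law}
Let $0<\eta\le1/100$, $l\ge\max\{k,C_\eta\}$ and $\gamma\ge0$. With probability at least $1-e^{-c\eta^2l}$:
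\begin{enumerate}
\item[(i)] if $d_p(\gamma)\le(1-\eta)l$, then $\sin^2\theta_k(l,p)\le2\gamma/(\eta\lambda_k^p)$;
\item[(ii)] if $d_p(\gamma)\ge(1+\eta)l$ or $\gamma=0$, then $\sin^2\theta_k(l,p)\ge\gamma/(\gamma+\lambda_k^p)$.
\end{enumerate}
If $l\ge C_\eta k$, then for all $i\le k$ the quantity $\sin^2\theta_i(l,p)$ is at most $\gamma/(\gamma+\lambda_i^p)$ in case (i), and at least $\gamma/(\gamma+\lambda_i^p)$ in case (ii).
\end{lemma}

The proof is in Appendix~\ref{app}.

\section{Spectrum-agnostic Forecasts}\label{sec:forecast}

With the conventions $0/0=1$ and $x/0=\infty$ for $x>0$, define
\begin{equation}\label{eq:m}
m_\eps(l,p)=\min\Big\{(1+\eps)j+C_\eps\,\frac{\sigma_j}{\sigma_{j'}}\,p\log l\ :\ 1\le j\le j',\ \ j'\ge(1+\eps)l\Big\}.
\end{equation}

\begin{theorem}\label{thm:forecast}
Let $0<\eps<1/2$, $l\ge C_\eps k$ and $p\ge1$. There is an algorithm that accesses $\Ab$ only through products and returns $s_1,\dots,s_k$ such that, for every $\Ab$, the following hold with probability at least $1-\eps$. For runs independent of the algorithm and all $i\le k$,
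\begin{equation}\label{eq:sandwich}
(1-\eps)\sin\theta_i\big(\lceil(1+\eps)l\rceil,p\big)\ \le\ s_i\ \le\ \sin\theta_i\big(\lfloor(1-\eps)l\rfloor,p\big).
\end{equation}
The number of products is at most
\begin{equation}\label{eq:cost}
2m_\eps(l,p)+C_\eps k\big(p+\log^2(l/k)\big)\ \le\ (2+6\eps)\,l+C_\eps(k+\log l)\,p .
\end{equation}
Any family of pairs $(l,p)$ with distinct $l\ge C_\eps k$ can be treated at once, with the same overall probability. Each of the two terms on the left of \eqref{eq:cost} is then replaced by its maximum over the family.
\end{theorem}

The inequality in \eqref{eq:cost} comes from $j=j'=\lceil(1+\eps)l\rceil$. The algorithm does not need to know $m_\eps$.

\begin{remark}[Polynomial decay]
If $\sigma_j\asymp j^{-\alpha}$ for $j\le2l$, the choice $j=\lceil l^{\alpha/(1+\alpha)}\rceil$ gives $m_\eps=O(l^{\alpha/(1+\alpha)}p\log l)$. For the slowly decaying test spectrum of \cite{dmn}, where $\alpha=1/2$, this is $O(l^{1/3}p\log l)$.
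\end{remark}

By Lemma~\ref{lem:law}, we need two things: a level $\gamma$ with $d_p(\gamma)\approx l$, and the numbers $\lambda_1^p,\dots,\lambda_k^p$ to relative accuracy. We obtain them in turn.

\subsection{A Single-vector Pilot}

Draw a standard Gaussian $g\in\R^n$. For $\gamma>0$ put $\Hb=\Bb^p/\gamma$ and
\[
\wh d_p(\gamma)=g^\top\Hb(\Ib+\Hb)^{-1}g ,
\]
and define $\wh d_p(0)$ as the limit. For any vector $x$ with residual $r=g-(\Ib+\Hb)x$, expanding the square gives $\wh d_p(\gamma)=x^\top\Hb(g+r)+r^\top\Hb(\Ib+\Hb)^{-1}r$. Hence
\begin{equation}\label{eq:bracket}
x^\top\Hb(g+r)\ \le\ \wh d_p(\gamma)\ \le\ x^\top\Hb(g+r)+r^\top\Hb r .
\end{equation}
After $m\ge2p$ Lanczos steps on $(\Bb,g)$, which cost $2m$ products, both ends are computable for every $\gamma$ and every $x=\psi(\Bb)g$ with $\deg\psi\le m-2p$. Let $I_m(\gamma)$ be the interval \eqref{eq:bracket} for such an $x$ minimizing $r^\top\Hb r$. This is a small least squares problem in the Lanczos basis.

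\begin{algorithm}[ht]
\caption{Pilot for a target $(l,p)$ and tolerance $\eta$}\label{alg:pilot}
\begin{algorithmic}[1]
\FOR{$m=1,2,\dots$}
\STATE Perform step $m$ of Lanczos on $(\Bb,g)$.
\STATE If the Krylov space is invariant, $\wh d_p$ is known exactly. Return the positive root $\wh\gamma$ of $\wh d_p(\gamma)=l$, or $\wh\gamma=0$ if there is none.
\STATE If $m\ge2p$ and some $\wh\gamma>0$ has $I_m(\wh\gamma)\subseteq[(1-\eta/2)l,(1+\eta/2)l]$, return $\wh\gamma$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

One Lanczos run serves all targets.

\begin{proposition}\label{prop:pilot}
Let $0<\eta\le1/100$. With probability at least $1-\eta$, simultaneously for all real $l\ge C_\eta$ and all $p\ge1$, Algorithm~\ref{alg:pilot} stops within $m_{3\eta}(l,p)$ steps and
\begin{equation}\label{eq:pilot}
d_p(\wh\gamma)\le(1+\eta)l,\qquad\text{and either}\quad\wh\gamma=0\quad\text{or}\quad d_p(\wh\gamma)\ge(1-\eta)l .
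\end{equation}
\end{proposition}

\begin{proof}
\emph{Accuracy.} Let $g_j$ be the coordinates of $g$ in the basis $\Vb$. We have $\log\mathbb E\,e^{t(g_j^2-1)}\le2t^2$ for $|t|\le1/4$. Ville's maximal inequality with $t=\pm\eta/16$ shows that, with probability at least $1-\eta$,
\[
\Big|\sum_{j\le i}g_j^2-i\Big|\le\eta i/8+u\quad\text{for all }i,\qquad u=16\eta^{-1}\log(2/\eta).
\]
The weights $\lambda_j^p/(\lambda_j^p+\gamma)$ are nonincreasing in $j$ and lie in $[0,1]$. Summation by parts therefore gives $|\wh d_p(\gamma)-d_p(\gamma)|\le\eta d_p(\gamma)/8+u$ for all $p$ and $\gamma\ge0$. For $l\ge8u/\eta$, this and the stopping rule imply \eqref{eq:pilot}.

\emph{Termination.} Fix $j\le j'$ with $j'\ge(1+3\eta)l$. If $\wh d_p=l$ has no positive root, then $\rank\Ab\le(1+\eta)l$, so $\sigma_{j'}=0$. The pair $(j,j')$ then gives a finite value in \eqref{eq:m} only if $j>\rank\Ab$, and the Krylov space is invariant after $\rank\Ab+1$ steps.

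Otherwise let $\wh d_p(\gamma)=l$. It suffices to find $\psi$ of the stated degree with $r^\top\Hb r\le\frac\eta2\wh d_p(\gamma)$. Put $\rho=32/\eta$ and $x_0=(\rho\gamma)^{1/p}$, and use the variables
\[
y=\lambda/x_0,\qquad a=\lambda^p/\gamma=\rho y^p .
\]
Each eigenvalue with $y\ge1$ contributes at least $\rho/(1+\rho)$ to $d_p(\gamma)\le(1+\eta)l$. There are thus fewer than $(1+3\eta)l$ of them, and $\lambda_{j'}<x_0$.

Let $K$ be an integer depending only on $\eta$, chosen below. We claim that some polynomial $\chi$ of degree at most $(1+\eta)j+C_\eta(\sigma_j/\sigma_{j'})p\log l$ satisfies
\begin{equation}\label{eq:chi}
0\le\chi\le1,\qquad|\chi(y)-\mathbf 1_{y\le1}|\le C\min(y,1/y)^{Kp}
\end{equation}
on $[0,1]$ and at every $y_i=\lambda_i/x_0$. If $p\le l$, apply Lemma~\ref{lem:step} with $P=Kp$ and $M=\max\{6/\eta,y_j\}$. At most $j$ of the $y_i$ exceed $M$, and $y_j\le(\sigma_j/\sigma_{j'})^2$. If $p>l$, put $h=\lceil p/l\rceil$ and apply the lemma to the points $y_i^h$, with $P=K\lceil l\rceil$ and $M=6/\eta$. At most $2l$ of these points exceed $M$. Composing the result with $y^h$ gives \eqref{eq:chi} with degree at most $h\,C_\eta l\log l\le C_\eta p\log l$.

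Next, with $J=\lceil(2\rho+1)\log\rho\rceil$, define
\[
e_0(a)=-a\Big(\frac{2\rho-a}{2\rho+1}\Big)^{J},\qquad
\phi=\chi(y)\,\frac{1-e_0(a)}{1+a},\qquad\psi=\frac{1-\phi}{a}.
\]
Since $e_0(-1)=1$, $\phi$ is a polynomial in $\lambda$. Since $1-\phi=O(y^p)$ as $y\downarrow0$, so is $\psi$, and $\deg\psi\le\deg\chi+Jp$. A direct computation gives
\[
1-(1+a)\psi=-e/a,\qquad e:=(1-\chi)+\chi e_0 .
\]
So an eigenvalue with $a>0$ contributes $g_i^2e^2/a$ to $r^\top\Hb r$, and it is enough to prove
\begin{equation}\label{eq:pointwise}
e^2\le\frac{16}{\rho}\,\frac{a^2}{1+a}.
\end{equation}
We have $|e_0|\le a/\rho$ on $[0,2\rho]$, and $|e_0|\le\rho(a/\rho)^{J+1}$ for $a\ge2\rho$. Choose $K\ge J+1$ so that $C\rho\,2^{J+1-K}\le1$, with $C$ from \eqref{eq:chi}.
\begin{itemize}
\item If $a\le\rho/2$, then $1-\chi\le C(a/\rho)^K\le a/\rho$, so $|e|\le2a/\rho$.
\item If $\rho/2\le a\le2\rho$, then $|e_0|\le2$, so $|e|\le2$.
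\item If $a\ge2\rho$, then $\chi|e_0|\le C\rho(\rho/a)^{K-J-1}\le1$, so $|e|\le2$.
\end{itemize}
In the first case $1+a\le\rho$. In the other two, $a^2/(1+a)\ge\rho/4$. Hence \eqref{eq:pointwise} holds throughout, and the algorithm stops by step $\deg\psi+2p$.
\end{proof}

\subsection{The Leading Singular Values}

Take a run $\Xb_1,\Xb_2,\dots$ with $b$ columns. For $x>0$ and an integer $D\ge0$, let $\Fb(x)$ be the linear combination of $\Xb_p,\Xb_{p+2},\dots,\Xb_{p+2D}$ that in the singular basis equals
\[
x^{-p/2}\,\Sigmab^p\,\mathcal T_D(2\Sigmab^2/x-\Ib)\,\Gb .
\]
Given a floor $\gamma_0\ge0$ and a number $\Delta\ge\max\{b,d_p(\gamma_0)\}$, put
\begin{equation}\label{eq:xhat}
\wh x_i=\inf\big\{x>0:\ x^p\ge\gamma_0,\ \ \sigma_i(\Fb(x))^2\le18\Delta\big\}.
\end{equation}

\begin{lemma}\label{lem:lead}
Let $0<\eta\le1/100$ and $b\ge\max\{(1+\eta)k,C_\eta\}$. With probability at least $1-\eta$, simultaneously for all $p,D,\gamma_0,\Delta$ as above and all $i\le k$,
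\[
\wh x_i^{\,p}\le\max\{\lambda_i^p,\gamma_0\},\qquad
\log\frac{\lambda_i}{\wh x_i}\le\min\Big\{\frac{\log R}{p},\ \Big(\frac{\log4R}{4D}\Big)^2\Big\},\qquad R=\frac{1152\,\Delta}{\eta^2b}.
\]
\end{lemma}

\begin{proof}
Let $\Gb_r$ consist of the first $r$ rows of $\Gb$. By the standard tail bounds for extreme singular values \cite{ds} and a union bound, with probability at least $1-\eta$ we have $\sigma_k(\Gb_k)\ge\eta\sqrt b/8$ and $\|\Gb_r\|^2\le6(r+b)$ for all $r$.

Suppose $x\ge\lambda_i$ and $x^p\ge\gamma_0$. Put $\alpha_j=\min\{1,(\lambda_j/x)^p\}$ and $\alpha_{n+1}=0$. Deleting the first $i-1$ rows of $\Fb(x)$ and summing by parts gives
\[
\sigma_i(\Fb(x))^2\le\sum_r(\alpha_r-\alpha_{r+1})\|\Gb_r\|^2\le6\Big(\sum_j\alpha_j+b\Big)\le6\big(2d_p(x^p)+b\big)\le18\Delta .
\]
This proves the first claim.

Now suppose that $x$ belongs to the set in \eqref{eq:xhat} and $t=\lambda_i/x>1$. Keeping only the first $i$ rows gives $t^p\,\mathcal T_D(2t-1)^2\eta^2b/64\le18\Delta$, that is, $t^p\,\mathcal T_D(2t-1)^2\le R$. Finally,
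\[
\mathcal T_D(2t-1)=\cosh\big(2D\operatorname{arcosh}\sqrt t\big)\ge\max\big\{1,\tfrac12e^{2D\sqrt{\log t}}\big\},
\]
because $\cosh u\le e^{u^2/2}$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forecast}]
Let $\eta=\eps/100$, and let $\wh\gamma$ be the output of the pilot. Apply Lemma~\ref{lem:lead} with
\[
b=\lceil C_\eta k\rceil,\qquad\gamma_0=\eta\wh\gamma,\qquad\Delta=2l/\eta,\qquad D=\lceil\sqrt{p/\eta}\,\log4R\rceil .
\]
The value of $\Delta$ is admissible by \eqref{eq:pilot}. This step costs $b(p+2D)\le C_\eps k(p+\log^2(l/k))$ products and gives $(1-\eta)\lambda_i^p\le\wh x_i^{\,p}\le\lambda_i^p+\eta\wh\gamma$. Return
\[
s_i=\big(\wh\gamma/(\wh\gamma+\wh x_i^{\,p})\big)^{1/2}.
\]
With $\gamma'=\wh\gamma/(1-\eta)$ we then have
\[
\frac1{1+\eta}\cdot\frac{\wh\gamma}{\wh\gamma+\lambda_i^p}\le s_i^2\le\frac{\gamma'}{\gamma'+\lambda_i^p}.
\]
By \eqref{eq:pilot}, $d_p(\wh\gamma)\le(1-\eta)\lceil(1+\eps)l\rceil$. Also, either $\gamma'=0$ or $d_p(\gamma')\ge(1-\eta)^2l\ge(1+\eta)\lfloor(1-\eps)l\rfloor$. Conditionally on $g$, Lemma~\ref{lem:law} now yields \eqref{eq:sandwich}.

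For a family of pairs, use one pilot and one block. The events in Proposition~\ref{prop:pilot} and Lemma~\ref{lem:lead} are uniform in the parameters. The failure probabilities in Lemma~\ref{lem:law} sum to at most $\eta$ over distinct $l\ge C_\eps$.
\end{proof}

\section{Balance between Oversampling and Power Iterations}\label{sec:tune}

Fix the subspace of interest, and with it the parity of $p$. Fix also a budget $N$ and a range $l_0\le l\le L$ of sample sizes, where $L\le N$ for the left subspace and $L\le N/2$ for the right. Let $p_l$ be the largest pass count of the required parity with $lp_l\le N$. The benchmark performs one run of every split and keeps the best:
\[
\theta^\star=\min_{l_0\le l\le L}\theta_k(l,p_l).
\]

\begin{theorem}\label{thm:tune}
Let $0<\eps<1/2$ and $l_0\ge\max\{k,C_\eps\}$. There is an algorithm that accesses $\Ab$ only through products, selects $(\wh l,\wh p)$ with $\wh l\,\wh p\le(1+\eps)N$, and returns a run with these parameters. For every $\Ab$, with probability at least $1-\eps$:
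\begin{enumerate}
\item[(i)] the largest canonical angle $\wh\theta$ of the output satisfies $\sin\wh\theta\le C_\eps\sin\theta^\star$, and if $l_0\ge C_\eps k$ it satisfies $\sin\wh\theta\le(1+\eps)\sin\theta^\star$;
\item[(ii)] the total number of products, selection included, is at most $(1+\eps)(N+2L)$;
\item[(iii)] the total is at most $(1+\eps)N$ if $\sigma_{\lceil\eps N/10\rceil}\le\sqrt N\,\sigma_{2L}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope]
The condition in (iii) always holds when $L\le\eps N/20$. For large $N$ it also holds, with no restriction on $L$, for every polynomially decaying spectrum. Splits with no oversampling are covered once $k\ge C_\eps$. Those with fewer than $C_\eps$ columns can be covered by multiplying the budget by a constant, since extra columns never hurt.
\end{remark}

\begin{proof}
Let $\eta=\eps/100$.

\emph{The case $l_0\ge C_\eps k$.} Apply Theorem~\ref{thm:forecast}, with accuracy $\eta$, to the pairs $(l',p_l)$ with $l'=\lceil l/(1-\eta)\rceil$. Note that $\lfloor(1-\eta)l'\rfloor=l$. Choose the $l$ with the smallest forecast $s_k$, and perform a run with $\lceil(1+\eta)l'\rceil$ columns and $p_l$ passes. By \eqref{eq:sandwich}, $(1-\eta)\sin\wh\theta\le\sin\theta^\star$. Apart from the pilot, the forecasts cost $C_\eta k(N/l_0+\log^2(2N/k))\le\eta N$ products.

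\emph{The general case.} Estimating $\lambda_k$ may now cost as much as the final run, so that work has to be reused. Let $\gamma_l$ be the output of the pilot for the target $((1+3\eta)l,p_l)$. Put
\[
l^+=\lceil(1+7\eta)l\rceil,\qquad\beta_l=\min\{1,\gamma_l/\lambda_k^{p_l}\}.
\]
Draw one Gaussian matrix $\Omegab$, independent of $g$, and let each candidate run $(l^+,p_l)$ use its first $l^+$ columns. By \eqref{eq:pilot}, Lemma~\ref{lem:law} and a union bound, with probability at least $1-2\eta$ we have, for all $l$,
\begin{equation}\label{eq:beta}
\sin^2\theta_k(l^+,p_l)\le(2/\eta)\beta_l\ \text{ for the candidates},\qquad
\sin^2\theta_k(l,p_l)\ge\beta_l/2\ \text{ for the benchmark}.
\end{equation}
It therefore suffices to choose $l$ with $\beta_l$ within a factor $C_\eta$ of its minimum. The choice may depend on $\Omegab$.

Let $b=l_0^+$ and $D=\lfloor\eta N/b\rfloor$. For $l=L,L-1,\dots,l_0$, advance the first $b$ columns of $\Omegab$ to $p_l+2D$ passes. Then compute $\wh x=\wh x_k$ from \eqref{eq:xhat} with $p=p_l$, $\gamma_0=\gamma_l$ and $\Delta=2N$. On the event of Lemma~\ref{lem:lead}, every $\wh x$ so computed satisfies
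\begin{equation}\label{eq:uniform}
(\lambda_k/\wh x)^{p}\le C_\eta\qquad\text{for all }0\le p\le2N/b .
\end{equation}
To see this, note that $R\le C_\eta N/b$. If $N/b\le2/\eta$, use $\lambda_k/\wh x\le R$. Otherwise $D\ge\eta N/(2b)$, and $(2N/b)(\log(4R)/4D)^2\le C_\eta$. All $p_l$ are at most $2N/b$.

Stop at the first $l=l_1$ for which $\wh x^{\,p_l}>\gamma_l$. At each earlier $l$ we had $\wh x^{\,p_l}=\gamma_l$, so $\beta_l\ge1/C_\eta$ by \eqref{eq:uniform}. If the loop never stops, every split is of this kind and we choose $l_0$. If it stops, then $\wh x\le\lambda_k$ by Lemma~\ref{lem:lead}. Together with \eqref{eq:uniform}, this shows that $\gamma_l/\wh x^{\,p_l}$ is within a factor $C_\eta$ of $\gamma_l/\lambda_k^{p_l}$ for every $l$. Choose the $l\le l_1$ that minimizes $\gamma_l/\wh x^{\,p_l}$. Since $\beta_l\le1$ always, the chosen $\beta_l$ is at most $C_\eta\min_{l_0\le l\le L}\beta_l$. By \eqref{eq:beta}, this proves (i).

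The chosen split has at least $p_{l_1}$ passes and contains the first $b$ columns. So at most $2Db\le2\eta N$ of the products spent on these columns are not part of the final run.

\emph{Cost.} In both cases, all the work except the pilot costs at most $(1+10\eta)N$. For any $j\le l^+$, the pilot finishes with the $l$th split within
\[
(1+3\eta)j+C_\eta(\sigma_j/\sigma_{l^+})\,p_l\log l
\]
steps. Also $C_\eta p_l\log l\le C_\eta N\log(l)/l\le\eta N$, because $l\ge C_\eps$. Taking $j=l^+$ gives at most $(1+11\eta)L+\eta N$ steps in all, which proves (ii).

For (iii), let $j_0=\lceil10\eta N\rceil$. If $l^+\le j_0$, take $j=l^+$. Otherwise take $j=j_0$. In that case $p_l\le1/\eta$ and $\sigma_j/\sigma_{l^+}\le\sqrt N$, so the second term is at most $C_\eta\sqrt N\log N\le\eta N$. Either way the pilot takes at most $12\eta N$ steps, or $24\eta N$ products.
\end{proof}

\section{A Lower Bound for Forecasting}\label{sec:lower}

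Fix $k$ and $p$, and let $\mu(l)$ be the median of $\sin\theta_k(l,p)$.

\begin{theorem}\label{thm:lower}
Let $l\ge2k$ and $K\ge1$. Suppose a randomized adaptive algorithm makes at most $T$ products and, for every matrix with $\sigma_k>0$, returns with probability at least $2/3$ a number $s$ such that
\[
\mu(2l)/K\le s\le K\mu(\lfloor l/2\rfloor).
\]
Then $T\ge\max\{l/2,\ kp/800\}$.
\end{theorem}

For small $\eps$, the algorithm of Theorem~\ref{thm:forecast}, cut off at the cost \eqref{eq:cost}, meets this requirement with $K=2$.

We use the following fact; cf.\ \cite{bhsw}. Let $\Sb=\mathbf Y\mathbf Y^\top$, where $\mathbf Y$ is standard Gaussian with $\nu$ columns, and query $\Sb$ adaptively at orthonormal vectors. After $i<\nu$ queries, collected in $\mathbf Q$, the answer to the next query $v$ is
\begin{equation}\label{eq:wishart}
\Sb v=\Sb\mathbf Q(\mathbf Q^\top\Sb\mathbf Q)^{-1}\mathbf Q^\top\Sb v+\xi v+\sqrt\xi\,\zeta .
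\end{equation}
Here, given the past, $\xi\sim\chi^2_{\nu-i}$, and $\zeta$ is an independent standard Gaussian vector orthogonal to $\mathbf Q$ and $v$. To see this, rotate so that the query is the first coordinate vector and the first row of $\mathbf Y$ is $(\sqrt\xi,0,\dots,0)$. The answer reveals only the first column, and the remaining block is again standard Gaussian.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All our instances are symmetric. In each part we give two input distributions on which correct outputs are disjoint. The algorithm's transcripts must then be at total variation distance at least $1/3$.

\medskip\noindent\emph{The term $l/2$.} Let $\Ab=\Sb+\delta\Ib$ have size $3l$, with $\Sb$ as above and $\nu=\lfloor l/2\rfloor$. If $\delta=0$, then $\mu(\nu)=0$ and a correct output is zero. If $\delta>0$, then $\mu(2l)>0$ and a correct output is positive. Suppose $T\le\nu$, and take the queries to be orthonormal. The component of an answer along earlier queries is determined by symmetry. By \eqref{eq:wishart}, the remaining component has a density that does not depend on $\delta$, except for a translation. This translation is a function of $\delta$ and of the transcript so far, and it is almost surely continuous at $\delta=0$. Since translation is continuous in $L^1$, dominated convergence shows that the transcripts converge in total variation as $\delta\to0$. This is a contradiction, so $T>\lfloor l/2\rfloor$.

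\medskip\noindent\emph{The term $kp/800$.} Suppose $1\le T<kp/800$. Fix distinct $x_0,\dots,x_{2T}\in(0,1]$, and let $n\to\infty$ with all other parameters fixed. For $\nu\in\{k-1,k\}$, let the diagonal matrix $\Lambdab$ contain $\tau=n^{1/p}$ with multiplicity $\nu$, $x_0$ with multiplicity $n+k-\nu$, and every other $x_a$ with multiplicity $n$. Let $\Ab=\Ob^\top\Lambdab\Ob$ with $\Ob$ Haar distributed.

If $\nu=k$, then $\tan\theta_k(\lfloor l/2\rfloor,p)=O(\sqrt n/\tau^p)\to0$ in probability. If $\nu=k-1$, the $k$th singular vector lies in an eigenspace of dimension at least $n$. By symmetry, its squared projection onto a run with $2l$ columns has mean at most $2l/n$, so $\mu(2l)\to1$. The algorithm must therefore distinguish the two values of $\nu$. We show that it can be simulated with at most $8T/p$ queries to a Wishart matrix with $\nu$ degrees of freedom.

\emph{Step 1: polynomial queries.} Sample $\Ob$ lazily, in the manner of \cite{chewi}. When $\Ob$ is applied to a new direction, generate the image by orthonormalizing a fresh Gaussian vector $z_i$ against the images exposed so far. When $\Ob^\top$ is applied to a new direction, the result is a uniformly random new direction, independent of everything else. So the algorithm can be simulated by one that multiplies $\Lambdab$ only with linear combinations of $z_1,\dots,z_T$ and earlier answers, and that sees only the inner products of these vectors.

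Identify $f\in\R[x]^T$ with the vector $\sum_if_i(\Lambdab)z_i$. After $t$ queries, let $\Qcal_t\subset\R[x]^T$ be their span, and let $\Ecal_t=\R^T+x\Qcal_t\supseteq\Qcal_t$ be the known space. We may assume that the next query lies in $\Ecal_t\setminus\Qcal_t$. The inner product of $f,h\in\Ecal_t$ is
\begin{equation}\label{eq:gram}
\sum_af(x_a)^\top\Wb_a\,h(x_a)+f(\tau)^\top\Sb\,h(\tau),
\end{equation}
where $\Wb_a$ and $\Sb$ are independent $T\times T$ Wishart matrices whose degrees of freedom are the multiplicities. Elements of $\Ecal_t$ have degree at most $T$. We norm them by $\|f\|^2=\sum_a\|f(x_a)\|^2$.

\emph{Step 2: two algebraic facts.} First, there are an $\R[x]$-basis $b_1,\dots,b_T$ of $\R[x]^T$ and integers $n_i\ge0$ with sum $t$ such that
\[
\Qcal_t=\spn\{x^eb_i:e<n_i\},\qquad\Ecal_t=\spn\{x^eb_i:e\le n_i\}.
\]
This is a version of Brunovsk\'y's normal form \cite{brunovsky}, and it follows by induction. Write the next query as $\sum_jc_jx^{n_j}b_j$ modulo $\Qcal_t$, and take $i$ with $c_i\ne0$ and $n_i$ minimal. Replace $b_i$ by $\sum_jc_jx^{n_j-n_i}b_j$. This preserves the basis property and both spans, and the query then increases $n_i$ by one.

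It follows that $\dim\Ecal_t=T+t$, and that $\mathcal F_t=\spn\{fh^\top+hf^\top:f,h\in\Ecal_t\}$ has dimension
\[
\sum_{i\le j}(n_i+n_j+1)=T(T+1)/2+(T+1)t .
\]
Neither number depends on the queries. By induction, the reachable pairs $(\Qcal_t,\Ecal_t)$ form a compact set: each step picks a unit vector in $\Ecal_t\ominus\Qcal_t$, and the new pair depends continuously on it. A continuous family of linear maps of constant rank over a compact set has uniformly bounded pseudoinverses. Hence each $F\in\mathcal F_t$ with $\sum_a\|F(x_a)\|_F^2=1$ can be written as
\begin{equation}\label{eq:expand}
F=\sum_{i,j}\alpha_{ij}f_if_j^\top,\qquad f_i\in\Ecal_t,\quad\|f_i\|=1,\quad\sum_{i,j}|\alpha_{ij}|\le C_T .
\end{equation}

Second, every exterior product $f_1\wedge\dots\wedge f_j$ of elements of $\Ecal_t$ has degree at most $t$. Indeed, $\Ecal_{t+1}=\Ecal_t+\spn\{xf\}$ for some $f\in\Ecal_t$, and $xf$ occurs at most once in each term of the expanded product.

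\emph{Step 3: a Gaussian model.} Let $\ell_a$ be the Lagrange polynomials of the $2T+1$ nodes, and put $\mathcal L(\Sb)=(\ell_a(\tau)\Sb)_a$. Work in the space of $(2T+1)$-tuples of symmetric matrices with the Frobenius inner product. Let $\Pi_t$ be the orthogonal projector onto $\{(F(x_a))_a:F\in\mathcal F_t\}$, and let $\Pi_{-1}=0$. Since $\deg F\le2T$, observing \eqref{eq:gram} is equivalent to observing $\Pi_t\Xi$, where
\[
\Xi=\Gamma+n^{-1/2}\mathcal L(\Sb),\qquad\Gamma=\big(n^{-1/2}(\Wb_a-n\Ib)\big)_a .
\]
As $n\to\infty$ with $T$ fixed, $\Gamma$ converges in total variation to a centered isotropic Gaussian \cite{bder}, and we replace it by that limit. Given $\Sb$ and the past, the increment $(\Pi_t-\Pi_{t-1})\Xi$ is then an isotropic Gaussian on its range, with mean $n^{-1/2}(\Pi_t-\Pi_{t-1})\mathcal L(\Sb)$.

\emph{Step 4: simulation.} The simulator has a matrix-vector oracle for $\Sb$ and keeps the span $\mathcal C\subseteq\R^T$ of its queries. Before generating increment $t$, it looks for a unit $f\in\Ecal_t$ with $\operatorname{dist}(f(\tau),\mathcal C)>n^{1/8}$ and queries $f(\tau)$. It repeats this until no such $f$ exists. It then generates the increment with $\Sb$ replaced by $\Sb-\Pb\Sb\Pb$, where $\Pb$ projects onto $\mathcal C^\perp$. This matrix is determined by the answers it has received. By \eqref{eq:expand}, the error in the mean is at most
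\[
n^{-1/2}\|\Pi_t\mathcal L(\Pb\Sb\Pb)\|\le C_Tn^{-1/2}\max_{f\in\Ecal_t,\,\|f\|=1}\|\Pb f(\tau)\|^2\,\|\Sb\|\le C_Tn^{-1/4}\|\Sb\| .
\]
The law of $\Sb$ does not depend on $n$. So the simulated transcript is within $o(1)$ of the true one in total variation.

Suppose the simulator makes $j\le T$ queries $f_1(\tau),\dots,f_j(\tau)$. Then $\|f_1(\tau)\wedge\dots\wedge f_j(\tau)\|\ge n^{j/8}$. On the other hand, $f_1\wedge\dots\wedge f_j$ has degree at most $T$ and norm at most $1$ at the nodes. By interpolation, its norm at $\tau$ is at most $C_T\tau^T=C_Tn^{T/p}$. For large $n$ this forces $j\le8T/p<k/100$.

\emph{Step 5: conclusion.} If $k\le100$, the simulator makes no query and its output does not depend on $\nu$. Otherwise, by \eqref{eq:wishart}, its $(i+1)$st query carries information about $\nu$ only through $\xi\sim\chi^2_{\nu-i}$. For $r\ge4$, Taylor's theorem for $\log\Gamma$ gives $\mathrm{KL}(\chi_r^2\,\|\,\chi^2_{r-1})\le1/(4(r-3))\le1/r$. The total divergence is thus at most $1/99$, and by Pinsker's inequality the total variation distance is below $0.08$. For large $n$ this contradicts the required distance of $1/3$.
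\end{proof}

\section{Discussion, Limitations, and Future Directions}

The accuracy of a randomized SVD can be predicted without knowledge of the spectrum, at a cost in which the sample size $l$ and the pass count $p$ add rather than multiply. This is enough to choose between oversampling and power iterations nearly as well as one could in hindsight.

Several limitations remain. The bounds in Theorems~\ref{thm:forecast} and~\ref{thm:lower} differ by a term $p\log l$, which matters only when $k<\log l$ and $p>l/\log l$. We do not know whether some algorithm avoids the extra $2L$ products in Theorem~\ref{thm:tune} when the spectrum drops steeply. The benchmark in that theorem consists of subspace iterations, and competing with the best block Krylov method is a separate problem. Finally, the constants $C_\eps$ from our proofs are large, the analysis assumes exact arithmetic and Gaussian vectors, and we report no experiments.

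\begin{thebibliography}{99}\small
\bibitem{bjmmr} R. Bhattacharjee, R. Jayaram, C. Musco, C. Musco, and A. Ray, \emph{Improved spectral density estimation via explicit and implicit deflation}, arXiv:2410.21690.
\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, \emph{The gradient complexity of linear regression}, COLT, 2020.
\bibitem{brunovsky} P. Brunovsk\'y, \emph{A classification of linear controllable systems}, Kybernetika, 6 (1970).
\bibitem{bder} S. Bubeck, J. Ding, R. Eldan, and M. R\'acz, \emph{Testing for high-dimensional geometry in random graphs}, Random Structures Algorithms, 49 (2016).
\bibitem{cemmr} T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, and A. Rao, \emph{Does block size matter in randomized block Krylov low-rank approximation?}, arXiv:2508.06486.
\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, \emph{Query lower bounds for log-concave sampling}, J. ACM, 71 (2024).
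\bibitem{ds} K. R. Davidson and S. J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, 2001.
\bibitem{dllm} M. Derezi\'nski, F. Liang, Z. Liao, and M. W. Mahoney, \emph{Precise expressions for random projections: Low-rank approximation and randomized Newton}, NeurIPS, 2020.
\bibitem{dmn} Y. Dong, P.-G. Martinsson, and Y. Nakatsukasa, \emph{Efficient bounds and estimates for canonical angles in randomized subspace approximations}, arXiv:2211.04676.
\bibitem{et} E. N. Epperly and J. A. Tropp, \emph{Efficient error and variance estimation for randomized matrix computations}, SIAM J. Sci. Comput., 46 (2024).
\bibitem{gm} G. H. Golub and G. Meurant, \emph{Matrices, Moments and Quadrature with Applications}, Princeton University Press, 2010.
\bibitem{gordon} Y. Gordon, \emph{On Milman's inequality and random subspaces which escape through a mesh in $\R^n$}, Lecture Notes in Math. 1317, 1988.
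\bibitem{hmt} N. Halko, P.-G. Martinsson, and J. A. Tropp, \emph{Finding structure with randomness}, SIAM Rev., 53 (2011).
\bibitem{it} K. G. Ivanov and V. Totik, \emph{Fast decreasing polynomials}, Constr. Approx., 6 (1990).
\bibitem{ks} D. Kressner and N. Shao, \emph{Sharp bounds for cluster robustness of randomized small-block Lanczos methods}, arXiv:2612.20030.
\bibitem{lem} M. E. Lopes, N. B. Erichson, and M. W. Mahoney, \emph{Error estimation for sketched SVD via the bootstrap}, ICML, 2020.
\bibitem{mn} M. Meier and Y. Nakatsukasa, \emph{Fast randomized numerical rank estimation for numerically low-rank matrices}, arXiv:2105.07388.
\bibitem{mmm} R. A. Meyer, C. Musco, and C. Musco, \emph{On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation}, arXiv:2305.02535.
\bibitem{saibaba} A. K. Saibaba, \emph{Randomized subspace iteration: Analysis of canonical angles and unitarily invariant norms}, SIAM J. Matrix Anal. Appl., 40 (2019).
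\bibitem{sear} M. Simchowitz, A. El Alaoui, and B. Recht, \emph{Tight query complexity lower bounds for PCA via finite sample deformed Wigner law}, STOC, 2018.
\bibitem{swyz} X. Sun, D. P. Woodruff, G. Yang, and J. Zhang, \emph{Querying a matrix through matrix-vector products}, ACM Trans. Algorithms, 17 (2021).
\bibitem{toh} C. Thrampoulidis, S. Oymak, and B. Hassibi, \emph{Regularized linear regression: A precise analysis of the estimation error}, COLT, 2015.
\bibitem{uss} S. Ubaru, Y. Saad, and A.-K. Seghouane, \emph{Fast estimation of approximate matrix ranks using spectral densities}, arXiv:1608.05754.
\bibitem{wt} C. Wang and A. Townsend, \emph{Beyond singular value gaps in randomized subspace approximation}, arXiv:2603.01191.
\end{thebibliography}

\appendix
\section{Technical Lemmas}\label{app}

\begin{lemma}[A step function that annihilates outliers]\label{lem:step}
Let $P\ge1$ be an integer, $0<\eta<1$ and $M\ge6/\eta$, and let $Y\subset(M,\infty)$ have at most $j$ points. There is a polynomial $\chi$ of degree at most $(1+\eta)j+C\sqrt M\,P\log(2P)$ that vanishes on $Y$ and satisfies
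\[
0\le\chi(y)\le1,\qquad|\chi(y)-\mathbf 1_{y\le1}|\le C\min(y,1/y)^P\qquad(0\le y\le M).
\]
\end{lemma}

\begin{proof}
For odd $\nu$ let $F_\nu(u)=(\mathcal T_\nu(u)/\nu u)^2$, an even polynomial of degree $2\nu-2$. With $u=\sin\vartheta$, it is the square of
\[
\frac{\sin\nu\vartheta}{\nu\sin\vartheta}=\frac1\nu\sum_{|i|\le(\nu-1)/2}\cos2i\vartheta .
\]
Using $\cos2i\vartheta\ge1-2i^2u^2$, we obtain
\begin{equation}\label{eq:fejer}
1-\nu^2u^2/3\le F_\nu(u)\le\min\{1,(\nu u)^{-2}\}\qquad(|u|\le1).
\end{equation}

\emph{A step on $[-1,1]$.} Choose $Q=3^I\in[2P,6P)$ and put
\[
\kappa(u)=(1-u^2)^Q\prod_{i=0}^{I}F_{Q/3^i}(u)^{3^{i+2}},
\]
which has degree $O(P\log2P)$. If $3^{i+1}\le Q|u|\le3^{i+2}$, the $i$th factor is at most $9^{-3^{i+2}}\le e^{-Q|u|}$. Thus, on all of $[-1,1]$,
\[
0\le\kappa(u)\le e^3(1-u^2)^Qe^{-Q|u|}\le e^3(1-|u|)^Q .
\]
The lower bound in \eqref{eq:fejer} gives $\kappa(u)\ge1-6Q^2u^2$, so $\int_{-1}^1\kappa\ge c/Q$. The polynomial $H(u)=\int_u^1\kappa\big/\int_{-1}^1\kappa$ therefore takes values in $[0,1]$ and satisfies $|H(u)-\mathbf 1_{u\le0}|\le C(1-|u|)^Q$.

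\emph{A change of variable.} Take an odd $\nu\in[\sqrt{2M},\sqrt{2M}+2]$, and let $u_0$ be the least positive solution of $F_\nu(u_0)=1/2$. By \eqref{eq:fejer}, $3/2\le\nu^2u_0^2\le2$. So $\Phi(y)=F_\nu(u_0\sqrt y)$ is a polynomial of degree $\nu-1$ with $0\le\Phi(y)\le\min\{1,2/(3y)\}$ on $[0,M]$. Its roots are real and at least $\sin^2(\pi/\nu)/u_0^2\ge2$, so $\log\Phi$ is concave on $[0,2)$. As $\Phi(0)=1$ and $\Phi(1)=1/2$, we get $\Phi\ge2^{-y}$ on $[0,1]$ and $\Phi\le2^{-y}$ on $[1,2]$. Hence $u=1-2\Phi(y)$ has the sign of $y-1$, and
\[
1-|u|\le
\begin{cases}
2(1-2^{-y})\le y^{1/2},&0\le y\le1,\\
2^{1-y}\le y^{-1/2},&1\le y\le2,\\
4/(3y)\le y^{-1/2},&2\le y\le M .
\end{cases}
\]
So $\chi_0=H(1-2\Phi)$ obeys the required bounds on $[0,M]$ and has degree $O(\sqrt M\,P\log2P)$.

\emph{The outliers.} Let $\omega(y)=\prod_{z\in Y}(1-y/z)$, and let $s$ be the Taylor polynomial of $1/\omega$ of degree $J-1$, where $J=\lceil\eta j\rceil+P$. The Taylor coefficients $c_i$ of $1/\omega$ are nonnegative, so $0\le\omega s\le1$ on $[0,M]$. For $0\le y\le1$,
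\[
1-\omega(y)s(y)=\omega(y)\sum_{i\ge J}c_iy^i\le\frac{(y/e)^J}{\omega(e)}\le y^Je^{-J}(1-e/M)^{-j}\le y^Je^{\eta j-J}\le y^P .
\]
The product $\chi=\chi_0\,\omega\,s$ has all the stated properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
If $\gamma=0$, then (ii) is trivial, and in (i) the run spans the whole column or row space almost surely. So let $\gamma>0$. Put $w_j=\lambda_j^p$, $\Wb=\operatorname{diag}(w_j)$ and $a_j=w_j/(w_j+\gamma)$, and let $\Xcal$ be the range of $\Wb^{1/2}\Gb$. The numbers $\sin^2\theta_i$ are the eigenvalues of the leading $k\times k$ block $\mathbf M$ of the orthogonal projector onto $\Xcal^\perp$.

We use Gordon's inequality \cite{gordon} in the form given in \cite[Thm.~3(i)]{toh}. For compact sets $\mathcal U,\mathcal V$ and independent standard Gaussian $\Gb',g,h$,
\begin{equation}\label{eq:gordon}
\PP\Big[\min_{u\in\mathcal U}\max_{v\in\mathcal V}v^\top\Gb'u\le0\Big]\le2\,\PP\Big[\min_{u\in\mathcal U}\max_{v\in\mathcal V}\big(\|u\|\,g^\top v+\|v\|\,h^\top u\big)\le0\Big].
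\end{equation}
We also use Gaussian concentration: for weights $a_j\in[0,1]$, the variable $(\sum_ja_jh_j^2)^{1/2}$ is within $t+1$ of $(\sum_ja_j)^{1/2}$ with probability at least $1-2e^{-t^2/2}$. We apply this with $t=c\eta\sqrt l$.

(i) We have $y\perp\Xcal$ if and only if $\Gb^\top\Wb^{1/2}y=0$. Consider the following sets of unit vectors $u=\Wb^{1/2}y$:
\[
\mathcal U_1=\big\{u:\gamma\|y\|^2\le\eta/2\big\},\qquad
\mathcal U_2=\Big\{u:\gamma\sum_{j>k}y_j^2\le\sum_{i\le k}w_iy_i^2\Big\}.
\]
Let $Z=\sum_ja_jh_j^2$. Write $h_ju_j=h_j\sqrt{a_j}\cdot\sqrt{w_j+\gamma}\,y_j$ and apply the Cauchy--Schwarz inequality. This gives $|h^\top u|\le\sqrt{(1+\eta/2)Z}$ on $\mathcal U_1$, and $|h^\top u|\le\|h_{1:k}\|+\sqrt Z$ on $\mathcal U_2$. Apply \eqref{eq:gordon} with $\Gb'=\Gb^\top$ and $\mathcal V$ the unit sphere of $\R^l$. With the stated probability, $\ker\Gb^\top$ misses $\mathcal U_1$, and it also misses $\mathcal U_2$ if $l\ge C_\eta k$.

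In the first case every $y\perp\Xcal$ satisfies $\frac\eta2w_k\sum_{i\le k}y_i^2\le\gamma\|y\|^2$, so $\|\mathbf M\|\le2\gamma/(\eta w_k)$. In the second case every such $y$ satisfies $\sum_{i\le k}(w_i+\gamma)y_i^2\le\gamma\|y\|^2$, so $\mathbf M\preceq\operatorname{diag}(\gamma/(\gamma+w_i))$.

(ii) Fix an index set $I$, a unit vector $x\in\R^I$ and $\gamma'>0$. Redefine $a_j=w_j/(w_j+\gamma')$, and suppose $\sum_{j\notin I}a_j\ge(1+\eta/4)l$. Write $\Gb_I$ for the rows of $\Gb$ indexed by $I$. We claim that, with probability at least $1-e^{-c\eta^2l}$,
\begin{equation}\label{eq:claim}
\sqrt{\gamma'}\,x^\top\Gb_Iu\le\|\Wb_{I^c}^{1/2}\Gb_{I^c}u\|\qquad\text{for all }u\in\R^l .
\end{equation}
Apply \eqref{eq:gordon} to the Gaussian matrix obtained by stacking $x^\top\Gb_I$ on $\Gb_{I^c}$. Take $\mathcal U$ to be the unit sphere and $\mathcal V=\{(-\sqrt{\gamma'},\Wb_{I^c}^{1/2}z):\|z\|\le1\}$. Write $g=(g_0,(g_j)_{j\notin I})$, and put
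\[
Z=\sum_{j\notin I}a_jg_j^2,\qquad Z'=\sum_{j\notin I}a_j(1-a_j)g_j^2\le Z .
\]
The vector $v=\sqrt{\gamma'}\,(-1,(a_jg_j/\sqrt{Z'})_j)$ lies in $\mathcal V$ and has $\|v\|^2=\gamma'Z/Z'$. Therefore
\[
g^\top v-\|v\|\|h\|\ge\|v\|\big(\sqrt Z-|g_0|-\|h\|\big).
\]
Since $h\in\R^l$, the right side is positive with the stated probability. This proves the claim.

Take $I=\{k\}$ and $\gamma'=\gamma$. Then \eqref{eq:claim} says that every $z\in\Xcal$ has $(1+\gamma/w_k)z_k^2\le\|z\|^2$. Hence $\sin^2\theta_k\ge\mathbf M_{kk}\ge\gamma/(\gamma+w_k)$.

If $l\ge C_\eta k$, take $I=\{1,\dots,k\}$ and $\gamma'=\gamma/(1-\eta/8)^2$. Take a union bound over an $(\eta/8)$-net of unit vectors $x$, which has at most $(24/\eta)^k$ points. This gives $\sqrt\gamma\,\|\Gb_Iu\|\le\|\Wb_{I^c}^{1/2}\Gb_{I^c}u\|$ for all $u$. So every $z\in\Xcal$ satisfies $\sum_{i\le k}(1+\gamma/w_i)z_i^2\le\|z\|^2$, which means $\mathbf M\succeq\operatorname{diag}(\gamma/(\gamma+w_i))$.
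\end{proof}

\end{document}
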